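# The Price of Folding Primary and Guardrail Criteria into One Metric

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Most adaptive experimentation platforms accept one number per customer and search for the treatment that makes its average largest. Launch decisions involve many numbers, since a treatment must improve its primary criteria without degrading any guardrail. Zhang et al. [17] and Mason and McQueen [13] respond by designing algorithms that track every metric. An organization that already owns a single-metric platform has a tempting alternative. It can fold each customer's outcomes into one *composite metric*, often called an overall evaluation criterion [9], and leave the platform unchanged. A weighted sum will not do, because a gain on one metric can hide a loss on another. The composite may be nonlinear, however, and for Gaussian outcomes the mean of a soft minimum does rank treatments nearly by their worst metric.

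In this paper we ask *how much traffic the best possible composite metric needs*. Suppose that standardized effects lie in a range of small width $\tau$, and that we must resolve a fraction $\varepsilon$ of this range. An algorithm that tracks all $M$ metrics needs a budget of order $\tau^{-2}$. We show that the best composite needs order $\tau^{-2k}$ for an integer $k$, and we find its exact limiting error probability. We then determine $k$ up to absolute constants, for every $M\ge2$ and all small $\varepsilon$:

$$k\asymp\frac1\varepsilon\log\left(1+\frac{\sqrt M}{\log(1/\varepsilon)}\right).$$

For many metrics we also obtain the leading constant, $k\sim(\log M)/(2\varepsilon)$. The factor $\log M$, which only multiplies the budget of a multi-metric algorithm, thus moves into the exponent.

The closest result we know is that of Skalse and Abate [16], who show that scalar Markovian rewards cannot express max-min objectives outside degenerate cases. It concerns exact orderings of all policies and gives no sample complexity. Our $k$ is the least degree of a polynomial that orders points by their worst coordinate. It is related to the approximation of norms by polynomials [1, 10], where power sums give the standard bound $k\le\lceil(\log M)/\varepsilon\rceil$. That bound turns out to be loose by a factor of two for many metrics and by a factor of order $\log(1/\varepsilon)$ for few.

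### 1.1 Problem Setting

We use the model of [13] with Gaussian outcomes. There is a control $0$ and there are treatments $1,\dots,K$. A customer shown $a$ yields $\mathbf x_a\sim\mathcal N(\boldsymbol\mu_a,\boldsymbol\Sigma_a)$ in $\mathbb R^M$, with $\boldsymbol\Sigma_a\succ0$ known. Pairing this customer with a fresh control customer gives

$$\mathbf y_a=(\boldsymbol\Sigma_a+\boldsymbol\Sigma_0)^{-1/2}(\mathbf x_a-\mathbf x_0)+\boldsymbol\xi_a\sim\mathcal N(\mathbf z_a,I),$$

where $\boldsymbol\xi_a$ is the known validation offset of [13]. Their algorithm seeks the treatment maximizing $\min_m z_{a,m}$. A composite metric is any measurable $f:\mathbb R^M\to\mathbb R$, and the platform receives $f(\mathbf y_a)$ as its reward.

Effects in online experiments are small relative to the noise of one customer. We therefore assume that the $\mathbf z_a$ lie in a known cube of side $\tau$, and let $\tau\to0$. After a translation, $\mathbf z_a=\tau\theta_a$ with $\theta_a\in\Theta=[0,1]^M$, and the utility of a treatment is $U(\theta)=\min_m\theta_m$. The composite may depend on $\tau$, $\varepsilon$ and the budget. It only has to rank the pairs

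$$\mathcal G=\{(\theta,\theta')\in\Theta^2:U(\theta)\ge U(\theta')+\varepsilon\}.$$

For comparison, suppose the best treatment leads by $\varepsilon$. Averaging $n$ vectors $\mathbf y_a$ per treatment and then taking minima identifies it except with probability $2KMe^{-n\varepsilon^2\tau^2/8}$.

## 2 Optimal Composite Metrics to Compare Two Treatments

We first study a static comparison of two treatments. In this section $\Theta\subset\mathbb R^M$ may be any compact set and $U$ any continuous function with $\mathcal G\neq\emptyset$. Constants may depend on $\Theta$, $U$ and $\varepsilon$, but not on $f$.

The *margin* of a polynomial $P$ is $\min_{\mathcal G}(P(\theta)-P(\theta'))$. The *ordering degree* $k$ is the least degree of a polynomial with positive margin. It is finite by the Weierstrass theorem. For $P=\sum_{|\alpha|\le k}p_\alpha\theta^\alpha$, put $\|P\|^2=\sum_{|\alpha|=k}\alpha!\,p_\alpha^2$. Let $\kappa$ be the supremum of the margin over such $P$ with $\|P\|\le1$. The terms of degree below $k$ have margin at most zero, so $0<\kappa<\infty$, and every such $P$ has margin at most $\kappa\|P\|$.

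Let $\mathrm{err}_n(f)$ be the supremum over $\mathcal G$ of the probability that $\theta'$ has the larger average of $f$, given $n$ observations of each treatment. Ties are broken by a fair coin.

**Theorem 2.1.** *If $\tau\to0$ and $n\tau^{2k}\to\lambda\in[0,\infty]$, then*

$$\inf_f\mathrm{err}_n(f)\to\Phi\left(-\kappa\sqrt{\lambda/2}\right).$$

In particular, with $n=o(\tau^{-2k})$ no composite beats a coin flip in the worst case. The upper bound uses Hermite polynomials as unbiased estimators, as in [3]. The lower bound needs more than a variance calculation, since $f$ may have arbitrarily heavy tails.

*Proof.* Write $\gamma_\theta=\mathcal N(\tau\theta,I)$ and $\gamma=\mathcal N(0,I)$. The Hermite polynomials $H_\alpha$ are orthogonal under $\gamma$, with $\mathbb E_\gamma H_\alpha^2=\alpha!$ and $\mathbb E_\theta H_\alpha=(\tau\theta)^\alpha$.

Given $P$ with positive margin, let $f=\sum p_\alpha\tau^{k-|\alpha|}H_\alpha$. It has mean $\tau^kP(\theta)$, variance $\|P\|^2+o(1)$ and bounded third moments. The Berry–Esseen theorem gives the upper bound for $\lambda>0$. A constant $f$ gives it for $\lambda=0$.

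For the lower bound assume $\lambda<\infty$, and put $b=\kappa\sqrt{\lambda/2}$. We use two facts. First, let $g$ have variance $\sigma^2$ under $\gamma$, and let $F(\theta)=\mathbb E_\theta g$. By Cauchy–Schwarz, the Hermite terms of degree above $j$ contribute $O(\tau^{j+1}\sigma)$ to $F$. Those of degree at most $k$ form a polynomial $P$ in $\theta$ with $\|P\|\le\tau^k\sigma$. Hence some pair in $\mathcal G$ satisfies

$$F(\theta)-F(\theta')\le(\kappa+O(\tau))\,\tau^k\sigma. \tag{1}$$

Second,

$$d\gamma_\theta/d\gamma=1+O(\tau\log(1/\tau))\quad\text{on }\{|y|\le\log(1/\tau)\}, \tag{2}$$

and the complement of this ball has mass smaller than every power of $\tau$ under both measures.

If $n\le1/\tau$, the data are within $o(1)$ in total variation of data drawn from $\gamma$, so the error tends to $1/2$. Assume then that $n>1/\tau$, and set $\nu=\tau^{-1/2}$. Since $\gamma$ has no atoms, we can choose disjoint sets $T_-$ and $T_+$, each of mass $\nu/n$, on which $f$ takes its lowest and highest values. Let $T=T_-\cup T_+$, and subtract a constant so that $\mathbb E_\gamma[f\mid T^c]=0$. Put

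$$g=f1_{T^c},\qquad r=f1_T,\qquad v=\sup|g|,\qquad\sigma^2=\mathbb E_\gamma g^2.$$

Then $|r|\ge v$ on at least one of $T_\pm$. Choose the pair in (1) for this $g$. The difference between the two sample sums of $f$ is $S+R$, where $S$ comes from $g$ and $R$ from $r$. By (1) and (2),

$$\mathbb ES\le(b+o(1))\sigma\sqrt{2n},\qquad F=O(\tau\sigma),\qquad\mathbb E_\theta g^2=(1+o(1))\sigma^2+o(v^2/n),$$

and likewise for $\theta'$. Let $R_0$ be the version of $R$ in which all observations come from $\gamma$. It is symmetric, and by (2) its total variation distance from $R$ is $O(\nu\tau\log(1/\tau))=o(1)$. This settles the case $v=0$. Two cases remain.

*Case 1: $n\sigma^2\le\nu^{1/2}v^2$.* Chebyshev's inequality gives $\mathbb P(S\ge\nu^{3/8}v)\to0$. Match the observations of the two samples. Given the unordered matched pairs, $R_0$ is a sum with independent random signs. With probability tending to one, at least $\nu$ of its terms have size at least $v$. By the Littlewood–Offord inequality [4], such a sum falls in any given interval of length $v$ with probability $O(\nu^{-1/2})$. Hence $\mathbb P(R<-\nu^{3/8}v)\to1/2$, and the error is at least $1/2-o(1)$.

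*Case 2: $n\sigma^2>\nu^{1/2}v^2$.* Condition on which observations fall in $T$ and on their values. This fixes $R$. The number of remaining observations in each sample is within $O_P(\sqrt\nu)$ of its expectation. So $S$ has conditional mean $\mathbb ES+O_P(\sqrt\nu\,\tau\sigma)$ and conditional variance $(2+o_P(1))n\sigma^2$. Its summands are independent and bounded by $v=o(\sigma\sqrt n)$. The Berry–Esseen theorem gives

$$\mathbb P(S+R<0)\ge\mathbb E\,\Phi\left(-b-\frac{R_0}{\sigma\sqrt{2n}}\right)-o(1)\ge\Phi(-b)-o(1).$$

The last step uses the symmetry of $R_0$ and the inequality $\Phi(-b-x)+\Phi(-b+x)\ge2\Phi(-b)$, valid for $b\ge0$. □

## 3 The Ordering Degree of the Max-Min Score

We return to $U=\min$ on $[0,1]^M$ and write $\Lambda=\log(1/\varepsilon)$. In this section constants are absolute unless stated otherwise.

**Theorem 3.1.** *There are $c,C,\varepsilon_0>0$ such that, for all $M\ge2$ and $\varepsilon\le\varepsilon_0$,*

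$$\frac c\varepsilon\log\left(1+\frac{\sqrt M}\Lambda\right)\le k\le\frac C\varepsilon\log\left(1+\frac{\sqrt M}\Lambda\right).$$

*If $\varepsilon\to0$ and $\log M/\log\Lambda\to\infty$, then $k=(1+o(1))(\log M)/(2\varepsilon)$.*

After reflecting the cube and changing the sign of $P$, the requirement on $P$ becomes

$$\max x\ge\max x'+\varepsilon\quad\Longrightarrow\quad P(x)>P(x')\qquad(x,x'\in[0,1]^M). \tag{3}$$

### 3.1 Lower Bound

Intuitively, (3) says that raising one coordinate must outweigh raising all $M$ coordinates slightly less. A polynomial can do this by oscillating rapidly or by growing rapidly along the diagonal. We limit both with a variant of the classical weak-type estimates for conjugate functions [5].

**Lemma 3.2.** *Let $g\ne0$ be a univariate polynomial of degree at most $k$, and let $A,\delta>0$.*

*(a) The set of real $t$ with $|g(t+\delta)|>e^{A\delta}|g(t)|$ has measure at most $2k/A$.*

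*(b) Outside a set of $t$ of measure $Ck/A$, we have $|g(t+x)|\le e^{A|x|}|g(t)|$ for all real $x$.*

*Proof.* We may assume that $g$ has degree $n\ge1$. Reflecting zeros in the real axis preserves $|g|$ on $\mathbb R$, so assume that all zeros lie in the closed lower half-plane. Then $G=g'/g$ has negative imaginary part in the upper half-plane, and $G(iy)\sim n/(iy)$. By the Poisson formula, a bounded harmonic function $H\ge0$ on that half-plane satisfies $\int_{\mathbb R}H=\lim_{y\to\infty}\pi yH(iy)$.

For (a), take $H(z)=\arg\big(A-\delta^{-1}\int_0^\delta G(z+x)\,dx\big)\in(0,\pi)$. Its boundary integral is $\pi n/A$, and its boundary value is at least $\pi/2$ almost everywhere on the set in question.

For (b), take $H=\operatorname{Re}\big(iG/(A+iG)\big)\in(0,1)$. Its boundary integral is again $\pi n/A$, and $H<1/2$ exactly where $|G|<A$. The nontangential maximal function of a Poisson integral is of weak type $(1,1)$ [5, Ch. I]. So outside a set of measure $Ck/A$, we have $|G|<A$ on the cone $\{t+x+iy:|x|\le y,\ y>0\}$. Then $|g(t+x)|\le|g(t+x+i|x|)|\le e^{\sqrt2A|x|}|g(t)|$. Rescale $A$ to finish. □

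**Proposition 3.3.** *For each $\eta\in(0,1/12]$ there are $C_\eta,\varepsilon_\eta>0$ such that, for all $M\ge2$ and $\varepsilon\le\varepsilon_\eta$,*

$$M\le C_\eta\,(k\varepsilon\Lambda)^2\exp\left(\frac{2k\varepsilon}{1-6\eta}\right).$$

*Proof.* Constants here may depend on $\eta$. Let $P$ have degree $k$ and satisfy (3). Averaging over permutations of the coordinates preserves (3), so assume that $P$ is symmetric. Put $h(t)=P(t\mathbf1)$, which is not constant.

By Lemma 3.2(b) with $A=Ck$, there is a set $E\subset[2\eta,1-2\eta]$ of measure at least $1-5\eta$ on which $|h'(t+x)|\le e^{A|x|}|h'(t)|$ for all real $x$. Fix $t\in E$ and put $B=|h'(t)|>0$. For $v\in[-1,1]^M$ write

$$\phi_v(s)=P(t\mathbf1+sv)-h(t)=\sum_{j\ge1}b_j(v)s^j.$$

*Step 1: Taylor coefficients.* For real $|s|\le\eta$, (3) places $P(t\mathbf1+sv)$ between $h(t-|s|-\varepsilon)$ and $h(t+|s|+\varepsilon)$. Thus $|\phi_v(s)|\le B(|s|+\varepsilon)e^{A(|s|+\varepsilon)}$. For real $|s|>\eta$, Chebyshev's growth bound gives $|\phi_v(s)|\le(2|s|/\eta)^k\max_{[-\eta,\eta]}|\phi_v|$. Together these give

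$$\left|\frac{\phi_v(s)}{s+i\varepsilon}\right|\le\sqrt2\,Be^{A\varepsilon}(1+|s|)^{Ck}\qquad(s\in\mathbb R).$$

At $s=x+iy$ with $y>0$, the logarithm of the left side is at most its Poisson integral. That integral is its average at $x+yW$, where $W$ is standard Cauchy. The function $r\mapsto\mathbb E\log(1+r(1+|W|))$ is concave, vanishes at $0$, and is $O(\varepsilon\Lambda)$ at $r=\varepsilon$. It is therefore $O(r\Lambda)$ for all $r\ge\varepsilon$.

Using conjugation for the lower half-plane, we obtain $|\phi_v(s)|\le3B|s|e^{L|s|}$ for all complex $|s|\ge\varepsilon$, where $L=Ck\Lambda$. Cauchy's estimate yields

$$|b_j(v)|\le3Br^{1-j}e^{Lr}\qquad(r\ge\varepsilon). \tag{4}$$

*Step 2: $L\varepsilon>1/500$.* Suppose not. Then (4) with $r=1/L$ gives $|\phi_v(s)-b_1(v)s|<B\varepsilon/4$ for $|s|\le3\varepsilon$. By symmetry, $b_1(\mathbf1)=h'(t)$ and $b_1(\mathbf e_1)=h'(t)/M$. By (3),

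$$\phi_{\mathbf e_1}(3\varepsilon)>\phi_{\mathbf1}(2\varepsilon)>0.$$

The second inequality forces $h'(t)=B$. The first then forces $3/M>3/2$, a contradiction.

*Step 3: local degree.* Put $q=\lceil2/\eta\rceil$ and $d=\lceil C_1L\varepsilon\rceil$, with $C_1$ large. By Step 2, $d$ is large and $d\le Ck\varepsilon\Lambda$. Let $\tilde P$ be the Taylor polynomial of $P$ of degree $d$ at $t\mathbf1$. It is symmetric. Taking $r=e^2(q+4)\varepsilon$ in (4) shows that

$$|P-\tilde P|\le B\varepsilon e^{-d}\quad\text{on }t\mathbf1+[-(q+4)\varepsilon,(q+4)\varepsilon]^M.$$

Define the polynomial $g(t)=h(t+2\varepsilon)-h(t-2\varepsilon)$. By (3), $|\phi_{\mathbf1}|\le g(t)$ on $[-\varepsilon,\varepsilon]$. Markov's derivative inequality, applied to the truncation of $\phi_{\mathbf1}$, gives $B\varepsilon\le d^2(g(t)+B\varepsilon e^{-d})$. Since $d$ is large, $|P-\tilde P|\le g(t)/10$ on the cube above.

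*Step 4: growth.* Let $\Gamma=M/(6d^2)$. If $\Gamma<2$ the proposition holds, so assume $\Gamma\ge2$. Put $t_0=t-2\varepsilon$ and

$$V_j=\max_{v\in\{0,1\}^M}P(t_0\mathbf1+j\varepsilon v)-h(t_0)\qquad(1\le j\le q+4).$$

By (3), every difference in this maximum is nonnegative, and $P(t_0\mathbf1+(j+1)\varepsilon\mathbf e_1)-h(t_0)>V_j$. In particular the $V_j$ increase. Also $V_4\ge g(t)$.

We now use the argument of Nisan and Szegedy [15]. Let $4\le j\le q+3$. On $\{0,1\}^M$, the symmetric function $\tilde P(t_0\mathbf1+(j+1)\varepsilon v)-h(t_0)$ equals $p(\sum_m v_m)$ for a polynomial $p$ of degree at most $d$. We have $|p|\le1.1V_{j+1}$ on $\{0,\dots,M\}$ and $p(1)-p(0)\ge0.8V_j$. With $D=\max_{[0,M]}|p'|$, Markov's inequality gives

$$0.8V_j\le D\le\frac{2d^2}M\left(1.1V_{j+1}+\frac D2\right).$$

It follows that $V_{j+1}\ge\Gamma V_j$. Using (3) once more,

$$g(t+q\varepsilon)>V_{q+3}-V_q\ge V_{q+2}\ge\Gamma^{q-2}g(t).$$

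This holds for every $t\in E$ with the same $\Gamma$. Lemma 3.2(a) gives $1-5\eta\le2kq\varepsilon/((q-2)\log\Gamma)$. Hence $\log\Gamma\le2k\varepsilon/(1-6\eta)$, which proves the proposition. □

### 3.2 Upper Bound

We approximate $e^{\max x}$ in relative error. The saving of a factor $\Lambda$ comes from the logarithmic rate of polynomial approximation under an exponential weight [11]. We prove the version we need with a Meixner–Pollaczek generating function, a tool also used in [2]. Write $y_+=\max(y,0)$.

**Lemma 3.4.** *Let $b,J,Y\ge1$. Suppose that $\psi:\mathbb R\to[0,1]$ is continuous, has Fourier transform supported in $[-bJ,bJ]$, and satisfies $\int\psi\le e^{bJ}$ and $|y|\psi(y)\le e^{bJ}$. Then some real polynomial $\hat\psi$ of degree at most $CY+e^{C_bJ}$ satisfies $|\hat\psi(y)-\psi(y)|\le e^{-bJ}e^{y_+}$ on $[-Y,Y]$. Here $C_b$ depends only on $b$.*

*Proof.* The map $\zeta(w)=\frac12+\frac2\pi\arctan w$ takes the unit disc onto the strip $0<\operatorname{Re}\zeta<1$. Expand

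$$e^{\zeta(w)y}=e^{y/2}\sum_np_n(y)w^n.$$

Here $p_n$ is a polynomial of degree at most $n$, and Cauchy's estimate gives $|e^{y/2}p_n(y)|\le e^{y_+}$.

Let $\sigma=e^{-2bJ}/3$. Then $|e^{\sigma y}\psi(y)-\psi(y)|\le\frac13e^{-bJ}e^{y_+}$. By Fourier inversion, $e^{\sigma y}\psi(y)$ is an integral of $e^{(\sigma+i\beta)y}$ over $|\beta|\le bJ$ against a density of modulus at most $e^{bJ}$. The point $w$ with $\zeta(w)=\sigma+i\beta$ satisfies

$$1-|w|^2=\frac{2\sin\pi\sigma}{\cosh\pi\beta+\sin\pi\sigma}\ge e^{-CbJ}.$$

Truncating the series at degree $n$ costs at most $e^{y_+}|w|^{n+1}/(1-|w|)$. Take $n=\lceil e^{C'bJ}\rceil$ with $C'$ large, integrate over $\beta$ and take real parts. This gives a polynomial $p$ of degree at most $n$ with $|e^{y/2}p(y)-\psi(y)|\le\frac23e^{-bJ}e^{y_+}$. In particular $|p(y)|\le2e^{|y|/2}$. It remains to replace $e^{y/2}$ by its Taylor polynomial of degree $C(Y+bJ)$. □

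**Proposition 3.5.** *There is $C_0$ with the following property. If $m\ge1$, $0<\delta\le1$ and $A\ge\exp(C_0\sqrt m/\delta)$, then some polynomial $F$ of degree at most $C_0A$ satisfies $|F(x)e^{-\max x}-1|\le\delta/4$ on $[0,A]^m$.*

*Proof.* After rescaling $\delta$, it suffices to obtain error $C\delta$. We describe a random search for a nonnegative coordinate of $u\in\mathbb R^m$, and then turn its output probabilities into $F$. The search adapts the amplitude amplification recursion of Høyer, Mosca and de Wolf [6].

*Step 1: tests.* Let $V$ have a rescaled $(\sin y/y)^4$ density with $\mathbb EV^2\le1/100$. The Fourier transform of this density has compact support. Put $T=1/\delta$, and let $h_\ell=2^\ell\delta$ for the levels $0\le\ell\le\ell_*=\lfloor\log_2T\rfloor$. For integers $r\ge1$ define

$$\psi_{\ell,r}(s)=\mathbb P\big(h_\ell\le s+h_\ell V/r\le T+h_\ell\big),$$

and give this test the *weight* $\omega=r/h_\ell\ge1$. The test is at most $1/(100r^2)$ for $s\le0$, and at least $1-1/(100r^2)$ for $2h_\ell\le s\le T$.

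*Step 2: search.* Fix a level $\ell$. For $0\le j\le j_*=\lceil\log_9m\rceil$, starting from $c_0=1$, put

$$w_j=\prod_{r=1}^{\ell+j+1}\psi_{\ell,r},\qquad p_j=\frac{c_j}m\sum_iw_j(u_i),\qquad c_{j+1}=c_j(3-4p_j)^2.$$

We have $w_{j+1}\le w_j$, and $p(3-4p)^2\le1$ on $[0,1]$. By induction, $p_j\in[0,1]$ and $c_j\le9^j$. Trial $j$ outputs the index $i$ with probability $c_jw_j(u_i)/m$, and outputs nothing with probability $1-p_j$. A *pass* runs the trials $0,\dots,j_*$ independently.

A pass outputs some $i$ with $u_i<0$ with probability at most $\sum_j9^j100^{-\ell-j-1}\le100^{-\ell}/91$. Next suppose that $2h_\ell\le\max u\le T$, so that $w_j(\max u)\ge1/2$ for all $j$. Then $\sum_jp_j\ge1/10$. Otherwise we would have $c_{j_*}\ge m(1-8/30)$, and hence $p_{j_*}>1/10$. So the pass outputs nothing with probability at most $e^{-1/10}$.

The search runs $20(\ell+1)$ independent passes at each level, in the order $\ell=\ell_*,\dots,0$, and returns the first index output. Let $\pi_i(u)$ be the probability that it returns $i$, and put $D=\max u$. If $2h_\ell\le D\le T$, the two bounds above show that it returns a nonnegative coordinate with probability at least $1-3\cdot4^{-\ell}$. Taking the largest such $\ell$ gives

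$$\sum_{i:u_i\ge0}\pi_i(u)\ge1-\min\left\{1,\frac{48\delta^2}{\min(D,1)^2}\right\}\qquad(0<D\le T). \tag{5}$$

For $D<2\delta$ this bound is trivial.

*Step 3: size of the search.* Regard $\pi_i$ as a polynomial in the test values. The weighted degree of $w_j$ is at most $(\ell+j+1)^2/h_\ell$. By the recursion, that of $p_j$ is at most $C3^j(\ell+1)^2/h_\ell$. Since $3^{j_*}\le3\sqrt m$, the weighted degree of $\pi_i$ is at most

$$\sum_\ell\frac{C(\ell+1)^3\sqrt m}{2^\ell\delta}\le\frac{C'\sqrt m}\delta=:J.$$

Let $\|\cdot\|_1$ denote the sum of the absolute values of the coefficients. The recursion gives $\|c_{j+1}\|_1\le\|c_j\|_1(3+4\|c_j\|_1)^2$, so $\|c_j\|_1\le7^{3^j-1}$. Hence $\|\pi_i\|_1\le\prod_{\text{trials}}(1+\|c_j\|_1)\le e^{CJ}$.

*Step 4: polynomial tests.* Apply Lemma 3.4 to each test in the variable $y=\omega s/(2J)$, with $Y=\omega A/J$. Since $\omega\le J$ and $T\le J$, its hypotheses hold for every sufficiently large absolute constant $b$. Choose $C_0$ so that $A\ge Je^{C_bJ}$. A test of weight $\omega$ is then replaced by a polynomial of degree at most $C\omega A/J$, with error at most $e^{-bJ}e^{\omega s_+/(2J)}$ for $|s|\le2A$.

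Substituting these into $\pi_i$ gives a polynomial $\hat\pi_i(u)$ of degree at most $CA$. Each monomial of $\pi_i$ has at most $J$ factors, of total weight at most $J$. So for $u\in[-2A,2A]^m$ with $D=\max u\ge0$, and $b$ large enough,

$$|\hat\pi_i(u)-\pi_i(u)|\le e^{CJ}J2^Je^{-bJ}e^{D/2}\le(\delta/m)\,e^{D/2}. \tag{6}$$

*Step 5: integration over the threshold.* Define

$$F_0(x)=\sum_ie^{x_i}\int_0^Te^{-s}\pi_i\big(x-(x_i-s)\mathbf1\big)\,ds=\int_{\mathbb R}e^t\sum_{i:\,0\le x_i-t\le T}\pi_i(x-t\mathbf1)\,dt.$$

The second form shows that $F_0\le e^{\max x}$. Restricting it to $\max x-t\in(0,T]$ and using (5) shows that $F_0\ge(1-C\delta)e^{\max x}$. By (6), replacing each $\pi_i$ by $\hat\pi_i$ changes the $m$ terms by a total of at most $2\delta e^{\max x}$. Finally, in the first form replace $e^{x_i}$ by its Taylor polynomial of degree $CA$, whose relative error on $[0,A]$ is at most $e^{-A}\le\delta$. The result is the required polynomial. □

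*Proof of Theorem 3.1.* Proposition 3.3 with $\eta=1/12$ gives $\sqrt M/\Lambda\le Ck\varepsilon e^{2k\varepsilon}$. Hence $\log(1+\sqrt M/\Lambda)\le(C+2)k\varepsilon$, which is the lower bound.

For the upper bound let $c_0=1/(2C_0)$. Suppose first that $\sqrt M\le c_0\Lambda$. Apply Proposition 3.5 with $m=M$, $\delta=\sqrt M/(c_0\Lambda)$ and $A=\delta/\varepsilon$. Its hypothesis reads $A\ge\varepsilon^{-1/2}$, which holds for small $\varepsilon$. The polynomial $F(Ax)$ satisfies (3), because $e^\delta(1-\delta/4)>1+\delta/4$.

Now suppose that $\sqrt M>c_0\Lambda$. Split the coordinates into $g=\lceil M/m\rceil$ groups of size at most $m=\lfloor(c_0\Lambda)^2\rfloor$. Apply the proposition to each group with $\delta=1$ and $A=\log(2g)/\varepsilon$. The sum of the resulting polynomials, evaluated at $Ax$, lies between $\frac34e^{A\max x}$ and $\frac54g\,e^{A\max x}$. It therefore satisfies (3). In both cases the degree $C_0A$ has the claimed order.

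For the leading constant we use a theorem of Lubinsky and Saff [12]: every continuous function on $\mathbb R$ vanishing outside $(-1,1)$ is a uniform limit of $e^{-ns^2}P_n(s)$ with $\deg P_n\le n$. Fix $\eta>0$. Taking $n=2j$ and even parts gives polynomials $Q_j$ of degree at most $j$ with $e^{-2jy}Q_j(y)\to1$ uniformly on $[0,1-\eta]$. For small $\varepsilon$, the polynomial $\sum_mQ_j((1-\eta)x_m)$ satisfies (3) once $2j(1-\eta)\varepsilon\ge\log(2M)$. Thus $2k\varepsilon\le(1+o(1))\log M$ in the stated regime. It follows that $\log(k\varepsilon\Lambda)\le o(\log M)$. Proposition 3.3 with arbitrarily small $\eta$ then gives the matching lower bound. □

## 4 Sequential Halving with a Composite Metric

We now pass the composite to sequential halving [7], the single-metric algorithm that both [13] and [17] extend.

> **Algorithm 1: Sequential Halving on a composite metric**
>
> **Input:** composite $f$, budget $N$, and $\mathcal A_0=\{1,\dots,K\}$.
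>
> **for** $r=0,\dots,\lceil\log_2K\rceil-1$ **do**
> 1. Set $n_r=\lfloor N/(2|\mathcal A_r|\lceil\log_2K\rceil)\rfloor$.
> 2. For each $a\in\mathcal A_r$, average $f(\mathbf y_a)$ over $n_r$ fresh pairs.
> 3. Let $\mathcal A_{r+1}$ hold the $\lceil|\mathcal A_r|/2\rceil$ treatments with the largest averages, breaking ties at random.
>
> **Return** the remaining treatment.

**Theorem 4.1.** *Fix $M$, $\varepsilon$ and $K\ge2$, and consider instances in which the best utility exceeds all others by at least $\varepsilon$. There is $c=c(M,\varepsilon)>0$ such that, for small $\tau$, some bounded composite makes Algorithm 1 err with probability at most*

$$3\log_2K\,\exp\left(-\frac{cN\tau^{2k}}{K\log_2K}\right).$$

*If $N=o(\tau^{-2k})$, then for every composite it errs with probability at least $1/2-o(1)$ on some instance.*

*Proof.* The $H_\beta$ with $|\beta|\le k$ are linearly independent on the unit ball. So there are bounded functions $B_\alpha$ supported there with $\mathbb E_\gamma B_\alpha H_\beta=\alpha!\,1\{\alpha=\beta\}$ for $|\alpha|,|\beta|\le k$. They satisfy $\mathbb E_\theta B_\alpha=(\tau\theta)^\alpha+O(\tau^{k+1})$.

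Take $P$ of degree $k$ with positive margin. Then $f=\sum p_\alpha\tau^{k-|\alpha|}B_\alpha$ is bounded uniformly in $\tau\le1$, and its gaps are at least a constant times $\tau^k$. For rewards in $[0,1]$, $n$ pulls and gaps at least $\Delta$, the bound of [7] is at most $3\log_2K\exp(-n\Delta^2/(8K\log_2K))$. Rescaling $f$ proves the first claim.

For the second, the last round compares two treatments on a fixed number $n\le N$ of fresh pairs each. Take the hard pair $(\theta,\theta')$ that Theorem 2.1 gives for this $n$. Assign $\theta$ to one treatment and $\theta'$ to all others. Even if the best treatment reaches the last round, it loses with probability at least $1/2-o(1)$. □

These statements let $\tau\to0$ with $M$ and $\varepsilon$ fixed, and Theorem 3.1 then describes the exponent. We have not determined how $\kappa$ depends on $M$ and $\varepsilon$, nor the leading constant of $k$ for bounded $M$.

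## 5 Extension to Other Algorithms and Criteria

Any lower bound must restrict how the composite is used, since an algorithm could otherwise read all $M$ metrics from the digits of $f$. The next result assumes only that the platform is a valid general-purpose bandit algorithm.

**Proposition 5.1.** *Let $f$ take values in $[0,1]$. Suppose an algorithm stops and returns the larger mean with probability at least $1-\delta>1/2$ on every two-armed bandit with rewards in $[0,1]$ and distinct means. For small $\tau$, there is a pair in $\mathcal G$ on which either $\mathbb E_\theta f\le\mathbb E_{\theta'}f$, or the algorithm uses at least $c(M,\varepsilon)\,\tau^{-2k}\log(1/(2.4\delta))$ samples in expectation.*

*Proof.* Let $\sigma^2=\mathrm{Var}_\gamma f$. By (1), some pair has mean gap $\Delta\le C\tau^k\sigma$, and we may assume $\Delta>0$. Put $s^2=\mathrm{Var}_{\theta'}f$. By (2), $\sigma^2\le2s^2+\tau^{2k}$.

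If $s\ge C'\tau^k$ with $C'$ large, multiply the reward law of $\theta'$ by $1+(2\Delta/s^2)(f-\mathbb E_{\theta'}f)\in[\frac12,\frac32]$. This raises its mean by $2\Delta$, at a Kullback–Leibler cost of at most $4\Delta^2/s^2=O(\tau^{2k})$.

Otherwise $\Delta=O(\tau^{2k})$. If the lower mean is at most $1/2$, mix that arm with a point mass at $1$, using weight $4\Delta$. If not, mix the higher arm with a point mass at $0$, using the same weight. The cost is again $O(\tau^{2k})$.

In each case the best arm changes. By [8, Lemma 1], the expected number of pulls of the altered arm times the cost is at least $\log(1/(2.4\delta))$. □

The max-min score and the probability of passing every validation test can rank treatments differently [17]. Theorem 2.1 covers the latter criterion too. Suppose the treatments share one covariance. Let $N_V$ be the validation budget, and write $\mathbf z_a=\tau\theta_a$ with $\tau=\sqrt{2/N_V}$. The launch probability is then a fixed Lipschitz function $U(\theta)$. Tracking all metrics needs a budget of order $N_V$, whereas the best composite needs order $N_V^k$. No fixed power works at every accuracy.

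**Proposition 5.2.** *Let $M\ge2$ and let $\Theta$ be compact with nonempty interior. The ordering degree of the launch probability tends to infinity as $\varepsilon\to0$.*

*Proof.* After an invertible affine change of variables, $U$ is the distribution function of a nondegenerate centered Gaussian vector with unit variances. Suppose the degree stays bounded along a sequence $\varepsilon\to0$. Normalize the ordering polynomials to have no constant term and unit coefficient norm. A subsequence converges to a nonconstant $P$ such that $U(\theta)>U(\theta')$ implies $P(\theta)\ge P(\theta')$.

Hence $\nabla P$ is parallel to $\nabla U$ on the interior of $\Theta$. By analyticity, $\partial_iP\,\partial_jU=\partial_jP\,\partial_iU$ on all of $\mathbb R^M$. Fix $j\ne i$ and let $\theta_i\to\infty$. Then $\partial_iU\le e^{-\theta_i^2/2}$, while $\partial_jU$ has a positive limit. So the polynomial $\partial_iP$ tends to zero along every such line, and it vanishes identically. This holds for every $i$, a contradiction. □

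Lastly, many platforms support *ratio metrics*, which divide one per-customer average by another. These fall outside Theorem 2.1. Newman's rational approximation of $|x|$ [14] suggests that they should do better, and for fixed $M$ they reduce the max-min exponent from order $1/(\varepsilon\Lambda)$ to at most order $\Lambda^2$.

**Proposition 5.3.** *Let $U=\min$ on $[0,1]^M$ and $\varepsilon\le1/2$. There are $d=O(M^2(M+\Lambda)\Lambda)$ and a ratio metric whose worst-case error on $\mathcal G$ tends to zero whenever $n\tau^{2d}\to\infty$.*

*Proof.* Let $J=\lceil\log_2(8/\varepsilon)\rceil$, and define

$$p(x)=\prod_{j=0}^J(x+2^{-j})^r,\qquad s(x)=\frac{p(x)^2}{p(x)^2+p(-x)^2}.$$

For $x\ge0$ we have $s(x)\ge1/2$. For $x\in[\varepsilon/8,1]$, some $2^{-j}$ is within a factor of two of $x$, so $s(-x)\le9^{-r}$.

Put $w_i=\prod_js(\theta_j-\theta_i)$. A minimizing coordinate has $w_i\ge2^{-M}$, while a coordinate above $\min\theta+\varepsilon/8$ has $w_i\le9^{-r}$. So for some $r=O(M+\Lambda)$, the quotient $\sum\theta_iw_i/\sum w_i$ is within $\varepsilon/4$ of $\min\theta$. Clearing denominators writes it as $P/Q$, with $Q>0$ and both degrees at most $d=O(M^2rJ)$. As in Theorem 2.1, there are composites with means $\tau^dP$ and $\tau^dQ$ and bounded variances. The ratio of their averages converges in probability to $P/Q$, uniformly over $\Theta$. □
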